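\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{On Exact Solvability of Phase Retrieval\\ and Sums of Connected Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a deterministic, dimension-free condition for the equations
$f(\ip{a_j}{x})=b_j$, $j=1,\dots,m$, to have a solution $x\in\C^n$, where $f$ is convex and coercive.
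Let $\mu$ be one minus the smallest leverage score of the measurement vectors. We show that the
equations are solvable whenever the convex inequalities $f(\ip{a_j}{x})\le b_j$ can be satisfied with
a margin of $C\mu$ times the largest diameter of the sets $\{f\le b_j\}$. Here $C$ is an absolute
constant. For standard phase retrieval with an equal-norm tight frame, it follows that every positive
data vector with $\min b_j\ge C'(1-n/m)^2\max b_j$ is attained. This order is optimal for every such
frame with $m>n$. The existence results come from an exact form of the Shapley--Folkman lemma: a
Minkowski sum of compact connected sets, each spanning a space of bounded dimension and having leverage
at most $\mu$, contains its convex hull shrunk by a factor $1-O(\mu)$. Our conditions require $\mu$ to
be below a small constant, so in phase retrieval they apply for $m\le(1+c)n$. The proof is not
algorithmic.
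\end{abstract}

\section{Introduction}

\subsection{Phase retrieval}
Let $a_1,\dots,a_m$ span $\C^n$ and write $\ip{a_j}{x}=a_j^*x$. Given values $b_j\ge0$, the phase
retrieval problem asks for $x\in\C^n$ such that
\begin{equation}\label{pr}
|\ip{a_j}{x}|^2=b_j,\qquad j=1,\dots,m.
\end{equation}
Huang, Lai, Varghese and Xu \cite{HLVX} studied the more general equations
\begin{equation}\label{gpr}
f(\ip{a_j}{x})=b_j,\qquad j=1,\dots,m,
\end{equation}
where $f:\C\to\R$ is convex and coercive, that is, $f(z)\to\infty$ as $|z|\to\infty$. Before turning
to algorithms, they considered whether a solution exists when $b$ is prescribed in advance. They showed
that for $m>2n-1$ and almost every $b$, the system \eqref{pr} has no solution \cite[Theorem 2.3]{HLVX}.

This leaves the positive side of the question open: for which measurement vectors and which data must a
solution exist? The question matters whenever the intensities are a design target, as in holography or
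constant-envelope precoding \cite{ML}. It is separate from the question of uniqueness, since
$m\le 2n-1$ measurements never determine almost every signal \cite{Xu}.

Only a few deterministic answers are known. For $m=n$ every $b$ is attained. For $m=n+1$ there is one
linear relation among the numbers $\ip{a_j}{x}$, and the polygon inequalities decide solvability. For
the union of two orthonormal bases, constant data are attained by a theorem of Idel and Wolf \cite{IW},
which uses symplectic topology. For general vectors there are results on relaxations of \eqref{pr}.
In particular, Saunderson, Chandrasekaran, Parrilo and Willsky \cite{SCPW} proved, in the real case,
that the lifted system $a_j^*Xa_j=1$, $X\succeq0$, is feasible when all leverage scores exceed $1/2$.
Their theorem does not control the rank of $X$. Barvinok and Rudelson \cite{BR} gave a criterion for a
real quadratic system to have an actual solution. It requires $\|\sum_iQ_i^2\|\le\eta/m$ for an
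orthonormal basis $Q_i$ of the span of the forms, with $\eta$ small. It never applies to \eqref{pr},
because that span contains a form of rank two, which makes this norm at least $1/2$.

\subsection{Our contribution}
The leverage scores of the measurement vectors are the numbers $a_j^*S^{-1}a_j$, where
$S=\sum_ja_ja_j^*$. We put
\begin{equation}\label{mu}
\mu=\max_j\,\bigl(1-a_j^*S^{-1}a_j\bigr).
\end{equation}
One always has $\mu\ge1-n/m$. Equality holds for equal-norm tight frames, that is, when $S$ is a
multiple of the identity and all $a_j$ have the same norm.

An obvious necessary condition for \eqref{gpr} is that the convex system $f(\ip{a_j}{x})\le b_j$ be
feasible. We prove that feasibility with a relative margin $C\mu$ is sufficient
(Theorem~\ref{thm:gpr}). The constant $C$ does not depend on $f$, $m$ or $n$. In particular,
\eqref{pr} is solvable whenever
\[
\min_jb_j\ \ge\ 4C^2\mu^2\max_jb_j .
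\]
For every equal-norm tight frame with $m>n$, the factor $\mu^2$ is optimal, even for the lifted system
(Theorem~\ref{thm:range}). To our knowledge, this is the first deterministic solvability criterion for
general measurement vectors that allows $m-n$ to be proportional to $n$.

The reason behind these results is not algebraic. The Shapley--Folkman lemma says that a Minkowski sum
of many sets is close to its convex hull (cf.\ \cite{Starr,FMMZ}). We show that if the summands are
connected, span spaces of bounded dimension and have small leverage, then the sum \emph{contains} all of
its convex hull except a thin boundary layer (Theorem~\ref{thm:main} and Corollary~\ref{cor:sf}).
Exact statements for sums of copies of one connected set are known from the theory of designs
\cite{SZ,Kane}. In our setting the summands may all lie in different subspaces, and the bound does not
depend on the ambient dimension.

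The proof produces a zero of a vector field that points outward at infinity, as Bondarenko, Radchenko
and Viazovska did for spherical designs \cite{BRV}. To construct the field we must make $m$ discrete
choices that satisfy infinitely many nonlinear inequalities. For this we build on the recent proof of the
Koml\'os conjecture by Guo, Fang and Lu \cite{GFL}, in the form given by Karingula and Lovett \cite{KL}.
An input of this strength is needed, since our result implies the complex Koml\'os bound of Guillen and
Kobzar \cite{GK} up to the value of the constant (Example~\ref{ex:phases}).

Our constants are large and we have not optimized them. The results therefore cover $m\le(1+c)n$ for a
small absolute $c>0$. They do not reach the limit $m=2n-1$ set by \cite{HLVX}.

\subsection{Organization}
In Section~\ref{sec:exist} we state the theorem on connected sets and derive the existence results from
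it. Section~\ref{sec:balance} proves a balancing inequality for piecewise linear functions.
Section~\ref{sec:proof} uses it to prove the theorem. Examples are collected in
Section~\ref{sec:examples}. The Appendix contains the proof of the lemma that we take from \cite{KL}.

\section{On the Existence of Phase Retrieval Solutions}\label{sec:exist}

Throughout, $|\cdot|$ is the Euclidean norm, and $z=(z_1,\dots,z_m)\in(\R^d)^m$ has blocks
$z_j\in\R^d$. Let $\mathcal L\subset(\R^d)^m$ be an affine subspace. Let $U$ be the orthogonal
complement of its direction space, and let $P$ be the orthogonal projection onto $U$, with $d\times d$
diagonal blocks $P_{jj}$. Define
\[
\mu(\mathcal L)=\max_j\|P_{jj}\|.
\]
For $\mathcal L=\{(\ip{a_j}{x})_j:x\in\C^n\}\subset\C^m=(\R^2)^m$, this is the number \eqref{mu}.
The \emph{width} of a compact convex set is the least distance between two parallel hyperplanes that
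enclose it. The main theorem of the paper is as follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let
$\Gamma_1,\dots,\Gamma_m\subset\R^d$ be nonempty compact connected sets of diameter at most $1$, and let
$K_j=\conv\Gamma_j$ have width $\omega_j$. Suppose that the affine subspace $\mathcal L$ contains a point
$z^0$ such that, for some numbers $\delta_j\ge0$,
\begin{equation}\label{hyp}
z_j^0+\delta_j(K_j-K_j)\subset K_j
\quad\text{and}\quad
\delta_j\omega_j\ge C_0\,d^{10}\mu(\mathcal L),\qquad j=1,\dots,m.
\end{equation}
Then $\mathcal L$ meets $\Gamma_1\times\dots\times\Gamma_m$.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. To apply the theorem to \eqref{gpr}, we replace each level
curve of $f$ by an arc whose convex hull is well centered at a given point.

\begin{lemma}\label{lem:cap}
Let $D\subset\R^2$ be compact and convex, with $0$ in its interior. There is a compact connected set
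$\Gamma\subset\partial D$ such that $K=\conv\Gamma$ satisfies
\[
D\cap(-D)\subset K\qquad\text{and}\qquad \tfrac1{14}(K-K)\subset K .
\]
\end{lemma}

\begin{proof}
Rotating a line through $0$, we find a chord of $D$ with midpoint $0$. Consider the side of the chord on
which $D$ extends less far. Choose linear coordinates in which the chord has endpoints $(\pm1,0)$ and a
farthest point of $D$ on that side is $(0,-1)$. Then $D\subset\{x_2\ge-1\}$, and $D$ contains a point
$g=(g_1,1)$. Let $\Gamma=\partial D\cap\{x_2\le1\}$, which is an arc or all of $\partial D$. Then
$K=D\cap\{x_2\le1\}$, and this set contains $D\cap(-D)$.

Let $x\in K$. If $x_2\ge0$, the segment from $x$ to $(0,-1)$ crosses the chord, so
$|x_1|\le1+x_2\le2$. In particular $|g_1|\le2$. If $x_2<0$, the segment from $x$ to $g$ crosses the
chord, so $\bigl|x_1+|x_2|g_1\bigr|\le2$ and $|x_1|\le4$. Thus $K-K\subset[-8,8]\times[-2,2]$.

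On the other hand, $K$ contains $(\pm1,0)$, $(0,-1)$ and
$\frac13g+\frac23(-g_1/2,0)=(0,\frac13)$. Hence $K\supset\{|x_1|+3|x_2|\le1\}$, and the claim follows.
\end{proof}

We can now prove the existence theorem. We allow the function to depend on $j$.

\begin{theorem}\label{thm:gpr}
There is an absolute constant $C$ with the following property. Let $a_1,\dots,a_m$ span $\C^n$, and let
$\mu$ be given by \eqref{mu}. Let $f_j:\C\to\R$ be convex and coercive, and put
$D_j=\{f_j\le b_j\}$ and $R=\max_j\diam D_j$. Suppose that there is $x^0\in\C^n$ such that, for every
$j$, the closed disc with center $\ip{a_j}{x^0}$ and radius $C\mu R$ lies in $D_j$. Then there is
$x\in\C^n$ with
\[
f_j(\ip{a_j}{x})=b_j,\qquad j=1,\dots,m.
\]
\end{theorem}

\begin{proof}
Each $D_j$ is nonempty, compact and convex, and $f_j=b_j$ on $\partial D_j$ by continuity. It suffices
to show that $\mathcal L=\{(\ip{a_j}{x})_j\}$ meets $\prod_j\partial D_j$. This is clear if $R=0$. It is
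also clear if $\mu=0$, since then $\mathcal L=\C^m$.

Otherwise rescale so that $R=1$, and apply Lemma~\ref{lem:cap} to $D_j$ with $z_j^0=\ip{a_j}{x^0}$ as
the origin. We obtain $\Gamma_j\subset\partial D_j$ with $\delta_j=1/14$ and $\omega_j\ge2C\mu$. If
$C=7\cdot2^{10}C_0$, then \eqref{hyp} holds with $d=2$, and Theorem~\ref{thm:main} applies.
\end{proof}

To see that the margin has the right order, we recall the restricted invertibility theorem.

\begin{lemma}[Bourgain and Tzafriri \cite{BT}]\label{lem:bt}
There is an absolute constant $c_0\in(0,1]$ with the following property. If $B\in\C^{m\times m}$ has
columns of norm $1$, then there is a set $J\subset\{1,\dots,m\}$ with $|J|\ge c_0m/\|B\|^2$ such that
$|Bz|^2\ge c_0|z|^2$ for all $z$ supported on $J$.
\end{lemma}

\begin{theorem}\label{thm:range}
Let $a_1,\dots,a_m$ span $\C^n$, and let $\mu$ be given by \eqref{mu}.
\begin{enumerate}
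\item If $b$ is positive and $\min_jb_j\ge4C^2\mu^2\max_jb_j$, then \eqref{pr} has a solution.
\item Suppose that the $a_j$ form an equal-norm tight frame and $m>n$, so that $\mu=1-n/m$. Then there is
a positive $b$ with $\min_jb_j\ge\frac12c_0^2\mu^2\max_jb_j$ for which no matrix $X\succeq0$ satisfies
$a_j^*Xa_j=b_j$ for all $j$. In particular, \eqref{pr} has no solution for this $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{thm:gpr} with $f_j(z)=|z|^2$, $x^0=0$ and $R=2\max_j\sqrt{b_j}$.

For the second part, regard $P$ as a complex $m\times m$ matrix. All its diagonal entries equal $\mu$.
Lemma~\ref{lem:bt} applied to $P/\sqrt\mu$ gives a set $J$ with $|J|\ge c_0\mu m$. Let $z\in\mathcal L$,
and split it as $z=z_J+z_{J^c}$ according to $J$. Since $Pz=0$,
\[
c_0\mu|z_J|^2\le|Pz_J|^2=|Pz_{J^c}|^2\le|z_{J^c}|^2 .
\]
Every $X\succeq0$ is a sum of matrices $xx^*$. So the values $b_j=a_j^*Xa_j$ always satisfy
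$c_0\mu\sum_{j\in J}b_j\le\sum_{j\notin J}b_j$. This fails for $b_j=1$ on $J$ and
$b_j=\frac12c_0^2\mu^2$ off $J$.
\end{proof}

\begin{remark}
We may rescale each equation before computing $\mu$. Thus, for positive $b$, the system \eqref{pr} is
solvable whenever all leverage scores of the vectors $a_j/\sqrt{b_j}$ are at least $1-1/(2C)$. This can
be checked with one matrix inversion.
\end{remark}

Finally, we restate Theorem~\ref{thm:main} for Minkowski sums. Let $B^d$ be the unit ball of $\R^d$. By
John's theorem, every compact set whose affine hull has dimension $d$ is an affine image of a set
$\Gamma$ with $B^d\subset\conv\Gamma\subset dB^d$.

\begin{corollary}\label{cor:sf}
Let $\Gamma_j\subset\R^d$ be compact and connected, with $B^d\subset\conv\Gamma_j\subset dB^d$. Let
$H_j:\R^d\to\R^k$ be linear maps such that $\Sigma=\sum_jH_jH_j^\top$ is invertible, and put
$\mu=\max_j\|H_j^\top\Sigma^{-1}H_j\|$. If $\epsilon=2C_0d^{12}\mu\le1$, then
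\[
\sum_{j=1}^mH_j\Gamma_j\ \supset\ (1-\epsilon)\conv\Bigl(\sum_{j=1}^mH_j\Gamma_j\Bigr).
\]
\end{corollary}

\begin{proof}
Write a point of the right-hand side as $y=\sum_jH_jz_j^0$ with $z_j^0\in(1-\epsilon)K_j$. The subspace
$\mathcal L=\{z:\sum_jH_jz_j=y\}$ has $\mu(\mathcal L)=\mu$. Since $K_j-K_j\subset2dK_j$, we may take
$\delta_j=\epsilon/(2d)$. After scaling by $1/(2d)$, the sets have diameter at most $1$ and their convex
hulls have width at least $1/d$. Hence \eqref{hyp} holds.
\end{proof}

\section{A Balancing Inequality for Piecewise Linear Functions}\label{sec:balance}

In this section we fix $\mathcal L$ and assume that $\mu=\mu(\mathcal L)$ satisfies $0<\mu\le1/16$. Let
$V_j:\R^d\to U$ be the restriction of $P$ to the $j$th block. For $w\in U$ and $u\in\R^d$ we have
\begin{equation}\label{V}
\ip{w}{V_ju}=\ip{w_j}{u},\qquad |V_ju|\le\sqrt\mu\,|u|,\qquad \sum_jV_jw_j=w .
\end{equation}
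We write $\|w\|_1=\sum_j|w_j|$. A \emph{$(q,h)$-function} on a Euclidean space is a function given in the
form
\[
\psi(w)=\ip{w}{c}+\sum_{\alpha=1}^q\varepsilon_\alpha|\ip{w}{u_\alpha}|,
\qquad\varepsilon_\alpha=\pm1,\quad|c|,|u_\alpha|\le h ,
\]
where $q\ge1$ and $h>0$. We regard the representation as part of the data, and we put
$\overline\psi(w)=\sum_\alpha|\ip{w}{u_\alpha}|$.

The goal of this section is to show that a sum of random functions of this kind has a realization that
is almost as large as its mean at every point of $U$.

\begin{theorem}\label{thm:select}
There is an absolute constant $C_2$ with the following property. Let $\varphi_1,\dots,\varphi_m$ be
random $(q,h)$-functions on $U$, each with finitely many possible values, and let $0<\tau\le1$. Then one
can choose a possible value $\varphi_j^\circ$ of each $\varphi_j$ so that
\[
\sum_j\varphi_j^\circ(w)\ \ge\ \sum_j\E\bigl[\varphi_j(w)-\tau\overline\varphi_j(w)\bigr]
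-\frac{C_2q^2h\sqrt{d\mu}}{\tau}\,\|w\|_1\qquad\text{for all }w\in U .
\]
\end{theorem}

For the proof we need probability densities that are almost invariant under translation. A
\emph{density} on $U\times\R^\ell$ is a Borel function $F\ge0$ that vanishes outside a bounded subset of
finitely many slices $U\times\{s\}$ and has integral $1$. Integrals are taken with respect to Lebesgue
measure on $U$ and counting measure on $\R^\ell$. We say that $F$ \emph{lives on} a set if it vanishes
outside that set. Put
\[
\Delta_vF=\int|F(\cdot+v)-F| .
\]
This quantity is subadditive in $v$. We will also use the standard fact that sorting is a contraction.
If $(\alpha_i^*)$ and $(\beta_i^*)$ are the decreasing rearrangements of two real sequences of the same
finite length, then
\begin{equation}\label{sort}
\sum_i|\alpha_i^*-\beta_i^*|\le\sum_i|\alpha_i-\beta_i| .
\end{equation}

The next lemma is the balancing principle of \cite{GFL,KL}. The Appendix proves it for our class of
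densities.

\begin{lemma}[cf.\ Karingula and Lovett \cite{KL}]\label{lem:kl}
Let $F$ be a density with barycenter $x^0$ that lives on a closed convex set $\mathcal C$. If
$\Delta_{v_i}F\le1/9$ for $i=1,\dots,N$, then there are signs $\sigma_i=\pm1$ with
$x^0+\sum_i\sigma_iv_i\in\mathcal C$.
\end{lemma}

Our starting density is a projection of the cosine-squared density used in \cite{GFL}, with random
weights. The weights are modeled on the golfing scheme of Gross \cite{Gross}. They gain a factor
$\sqrt\mu$, and this factor gives the optimal order in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:density}
For every $r>0$ there is a density $F(y,\lambda)$ on $U\times\R^m$ that is even in $y$ and lives on
\[
\Bigl\{(y,\lambda):\ \ip wy\le\sum_j\lambda_j|w_j|\ \text{ for all }w\in U\Bigr\},
\]
such that each $\lambda_j$ has mean at most $3r$ and $\Delta_{(v,0)}F\le30\sqrt{d\mu}\,|v|/r$ for all
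$v\in U$.
\end{lemma}

\begin{proof}
By scaling $(y,\lambda)$, we may assume $r=1$. Let $\xi\in(\R^d)^m$ have independent coordinates with
density $g(t)=\sqrt d\cos^2(\pi\sqrt d\,t/2)$ on $|t|\le1/\sqrt d$. Then $|\xi_j|\le1$. Under $g$, the
function $g'/g$ has mean $0$ and variance $\pi^2d$. By the Cauchy--Schwarz inequality, the density $G$ of
$\xi$ therefore satisfies
\[
\int|G(\cdot+\zeta)-G|\le\int|\ip{\nabla G}{\zeta}|\le\pi\sqrt d\,|\zeta| .
\]

Fix positive weights $\lambda_j$. The vector $y=\sum_j\lambda_jV_j\xi_j$ is the image of $\xi$ under a
linear map onto $U$. So it has an even density $F_\lambda$ on $U$, and it satisfies
$\ip wy\le\sum_j\lambda_j|w_j|$. If $v=\sum_jV_j\theta_j$, then translating $\xi$ by
$\theta/\lambda=(\theta_j/\lambda_j)_j$ translates $y$ by $v$. Taking images does not increase total
variation distance, so
\begin{equation}\label{flow}
\int|F_\lambda(\cdot+v)-F_\lambda|\le\pi\sqrt d\,|\theta/\lambda| .
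\end{equation}

We now choose the weights. Put $p=16\mu$, and fix an integer $I$ with $4^{-I}\le\sqrt\mu$. Let
$\chi_{ij}$, for $0\le i<I$ and $1\le j\le m$, be independent Bernoulli variables with mean $p$. Set
\[
\lambda_j=1+\frac1p\sum_{i<I}2^{-i}\chi_{ij},
\]
and let $F(y,\lambda)$ be $F_\lambda(y)$ times the probability of $\lambda$. Clearly $\E\lambda_j\le3$.

Given $v\in U$, put $v^{(0)}=v$, and for $i<I$ define
\[
\theta_j^{(i)}=\frac{\chi_{ij}}p\,v_j^{(i)},\qquad
v^{(i+1)}=v^{(i)}-\sum_jV_j\theta_j^{(i)}=\sum_j\Bigl(1-\frac{\chi_{ij}}p\Bigr)V_jv_j^{(i)} .
\]
Put also $\theta^{(I)}=v^{(I)}$. Then $\theta=\sum_{i\le I}\theta^{(i)}$ satisfies
$v=\sum_jV_j\theta_j$. The variables $\chi_{i1},\dots,\chi_{im}$ are independent of $v^{(i)}$, so
\eqref{V} gives $\E|v^{(i+1)}|^2\le(\mu/p)\,\E|v^{(i)}|^2$. Hence $\E|v^{(i)}|^2\le16^{-i}|v|^2$.

For $i<I$ we have $|\theta_j^{(i)}|/\lambda_j\le2^i\chi_{ij}|v_j^{(i)}|$, and thus
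$\E|\theta^{(i)}/\lambda|^2\le4^{-i}p|v|^2$. For $i=I$ we use $\lambda_j\ge1$. Altogether,
\[
\E|\theta/\lambda|\le\bigl(2\sqrt p+4^{-I}\bigr)|v|\le9\sqrt\mu\,|v| .
\]
Averaging \eqref{flow} over $\lambda$ completes the proof, since $9\pi<30$.
\end{proof}

Lemma~\ref{lem:kl} balances vectors, that is, linear functions. To balance absolute values, we add one
coordinate for each of them by sorting translates of the density. This step takes the place of the
contraction principle in Talagrand's sparsification of $\ell_1$ norms \cite{Tal}. A related convex set,
with a translation variable alongside the weights, was used by Reis and Rothvoss \cite{RR}.

\begin{lemma}\label{lem:signs}
There is an absolute constant $C_1$ with the following property. For any $(q,h)$-functions
$\psi_1,\dots,\psi_N$ on $U$ and any $0<\tau\le1$, there are signs $\sigma_i=\pm1$ such that
\[
\sum_i\sigma_i\psi_i(w)\le\tau\sum_i\overline\psi_i(w)+\frac{C_1q^2h\sqrt{d\mu}}\tau\,\|w\|_1
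\qquad\text{for all }w\in U .
\]
\end{lemma}

\begin{proof}
Write $\psi_i(w)=\ip w{c_i}+\sum_\alpha\varepsilon_{i\alpha}|\ip w{u_{i\alpha}}|$. Put
\[
T=30q,\qquad\kappa=\tau/T^2,\qquad r=30h\sqrt{d\mu}/\kappa .
\]
We start with the density of Lemma~\ref{lem:density} and add one integer coordinate $s_{i\alpha}$ at a
time. Let $e_{i\alpha}$ be the corresponding unit vector. We maintain the following properties, which
refer to the coordinates added so far.
\begin{itemize}
\item[(a)] $F$ is even in $y$, and each $\lambda_j$ has mean at most $3r$. Moreover $\Delta_vF\le\kappa$
for every translation $v$ of the variable $y$ with $|v|\le h$.
\item[(b)] Each $s_{i\alpha}$ has mean at least $-\tau$, and $\Delta_{e_{i\alpha}}F\le3/T$.
\item[(c)] $F$ lives on the closed convex set $\mathcal C$ defined by
\[
\ip wy+\sum_{i,\alpha}s_{i\alpha}|\ip w{u_{i\alpha}}|\le\sum_j\lambda_j|w_j|
\qquad\text{for all }w\in U .
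\]
\end{itemize}
They hold at the start.

Let $u$ be the next vector $u_{i\alpha}$. Let $x$ denote all the present variables, and let $x+tu$ mean
translation of $y$ by $tu$. Define $F'(x,-T)\ge\dots\ge F'(x,T)$ to be the decreasing rearrangement of the
numbers
\[
\frac{F(x+tu)}{2T+1},\qquad t=-T,\dots,T .
\]
Then $F'$ is a density. It is even in $y$, and it gives the same distribution as $F$ to the old discrete
coordinates. By \eqref{sort}, $\Delta_vF'\le\Delta_vF$ for every translation $v$ of the old variables.
This preserves (a), and also (b) for the old coordinates.

To check (b) for the new coordinate $s$, put $F''(x,s)=F(x)/(2T+1)$ for $s=-T,\dots,T$. This sequence is
already sorted, so \eqref{sort} gives
\[
\int|F'-F''|\le\frac1{2T+1}\sum_t\Delta_{tu}F\le T\kappa .
\]
Under $F''$ the coordinate $s$ has mean $0$. So under $F'$ its mean is at least $-T^2\kappa=-\tau$. A
unit translation of $s$ changes $F''$ by $2/(2T+1)$ in $L^1$. So it changes $F'$ by at most
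$2/(2T+1)+2T\kappa\le3/T$.

To check (c), suppose that $F'(x,s)>0$. Then $F(x+tu)>0$ for at least $T+s+1$ values of $t$. One of them
satisfies $t\ge s$, and one satisfies $t\le-s$. For each $w$, one of these two has
$t\ip wu\ge s|\ip wu|$. The old inequality at $x+tu$ then implies the new inequality at $(x,s)$.

After all coordinates have been added, let $v_i$ translate $y$ by $c_i$ and each $s_{i\alpha}$ by
$\varepsilon_{i\alpha}$. By (a) and (b),
\[
\Delta_{v_i}F\le\kappa+\frac{3q}T\le\frac1{900}+\frac1{10}<\frac19 .
\]
The barycenter $x^0$ of $F$ has $y=0$, $\lambda_j\le3r$ and $s_{i\alpha}\ge-\tau$.
Lemma~\ref{lem:kl} gives signs with $x^0+\sum_i\sigma_iv_i\in\mathcal C$. By (c),
\[
\sum_i\sigma_i\psi_i(w)-\tau\sum_i\overline\psi_i(w)\le3r\|w\|_1 .
\]
This is the claim with $C_1=81000$.
\end{proof}

We now pass from signs to arbitrary probabilities. We round one binary digit at a time, following
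Lov\'asz, Spencer and Vesztergombi \cite{LSV}.

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $\varphi_j$ take the value $\varphi_{ji}$ with probability $\beta_{ji}$. There are only finitely many
ways to choose the $\varphi_j^\circ$. By passing to a limit, we may therefore assume that all
$\beta_{ji}$ are multiples of $2^{-L}$ for some $L$. Put
\[
\tau_l=\tfrac13\,2^{-l/2}\tau,\qquad t_0=0,\qquad t_l=\tau_1+\dots+\tau_l<\tau,\qquad
E_l(\beta)=\sum_{j,i}\beta_{ji}\bigl(\varphi_{ji}-t_l\overline\varphi_{ji}\bigr).
\]
Starting from $\beta^{(L)}=\beta$, we construct probabilities $\beta^{(l)}_{ji}$ that are multiples of
$2^{-l}$, for $l=L,\dots,0$.

Let $l\ge1$. For each $j$, the number of indices $i$ for which $2^l\beta_{ji}^{(l)}$ is odd is even.
Group these indices into pairs, and associate with the pair $(i,i')$ the function
\[
\psi=\bigl(\varphi_{ji}-t_{l-1}\overline\varphi_{ji}\bigr)
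-\bigl(\varphi_{ji'}-t_{l-1}\overline\varphi_{ji'}\bigr).
\]
This is a $(2q,2h)$-function with $\overline\psi\le2(\overline\varphi_{ji}+\overline\varphi_{ji'})$.
Apply Lemma~\ref{lem:signs}, with parameter $\tau_l/2$, to the functions of all pairs for all $j$ at
once. If a pair receives the sign $\sigma$, move the mass $\sigma2^{-l}$ from $i$ to $i'$. This defines
$\beta^{(l-1)}$. Every paired index has $\beta_{ji}^{(l)}\ge2^{-l}$. Hence, at every $w\in U$,
\begin{align*}
E_{l-1}(\beta^{(l-1)})
&\ge E_{l-1}(\beta^{(l)})-\tau_l\sum_{j,i}\beta_{ji}^{(l)}\overline\varphi_{ji}
-\frac{16C_1q^2h\sqrt{d\mu}}{2^l\tau_l}\|w\|_1\\
&=E_l(\beta^{(l)})-\frac{16C_1q^2h\sqrt{d\mu}}{2^l\tau_l}\|w\|_1 .
\end{align*}
The array $\beta^{(0)}$ selects one value for each $j$. Since $\sum_{l\ge1}(2^l\tau_l)^{-1}\le8/\tau$,
summing over $l$ proves the theorem with $C_2=128C_1$.
\end{proof}

\section{Construction of an Exact Solution}\label{sec:proof}

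For each $j$ we would like a continuous map $G_j:\R^d\to\Gamma_j$ with $\ip w{G_j(w)}>0$ for all large
$w$. Such a map cannot exist if $0\notin\Gamma_j$, because by Brouwer's theorem it would have a zero. So
some directions must be bad. The next lemma constructs a random map for which each fixed direction is
rarely bad. Throughout this section,
\[
M=24d,\qquad N=16dM,\qquad \tau=\frac1{56d^2N}.
\]

\begin{lemma}\label{lem:local}
Let $\Gamma\subset\R^d$ be compact and connected, with diameter at most $1$. Suppose that
$K=\conv\Gamma$ has width $\omega>0$ and that $\delta(K-K)\subset K$ for some $\delta>0$. Then there is a
random $(5d,4N)$-function $\varphi$ on $\R^d$, with finitely many possible values, such that the
following hold.
\begin{enumerate}
\item For all $w\in\R^d$,
\[
\E\bigl[\varphi(w)-\tau\overline\varphi(w)\bigr]\ge\frac{\delta\omega}{32d}\,|w| .
\]
\item For each possible value $\varphi^\circ$ and each $0<\eta\le\omega/4$, there is a continuous map $G$
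from $\R^d$ to the $\eta$-neighborhood of $\Gamma$ such that
\[
\ip w{G(w)}\ge\varphi^\circ(w)-3dN\qquad\text{for all }w\in\R^d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis gives $0\in K$, so $K$ lies in the unit ball. Comparing widths gives $\delta\le1/2$.
Choose $g_0,\dots,g_d\in\Gamma$ that span a simplex of largest volume. For $a=1,\dots,d$ put
\[
e_a=g_a-g_0,\qquad c_a=\tfrac12(g_0+g_a),\qquad\text{and let}\qquad\nu(w)=\sum_{a=1}^d|\ip w{e_a}| .
\]
By Cramer's rule and maximality, every $g\in\Gamma$ has the form $g_0+\sum_at_ae_a$ with $|t_a|\le1$.
Thus $|\ip w{g-g_0}|\le\nu(w)$. It follows that
\begin{equation}\label{nu}
\omega|w|\le2\nu(w),\qquad\text{and}\qquad
|\ip w{g-c_a}|\le2\nu(w)\ \text{ whenever }\operatorname{dist}(g,\Gamma)\le\omega/4 .
\end{equation}
We use two kinds of maps.

\emph{Maps along a path.} For $a\in\{1,\dots,d\}$ and $k\in\{1,\dots,M\}^d$, put
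\[
u=e_a+\frac1{8dM}\sum_{i=1}^dk_ie_i,\qquad\text{so that}\qquad|\ip w{u-e_a}|\le\frac{\nu(w)}{8d}.
\]
Define
\[
\Theta(w)=\sum_{i=1}^d\bigl(|\ip w{e_i}|-N|\ip wu|\bigr)_+,\qquad
\varphi_{a,k}(w)=\ip w{c_a}+\frac12|\ip w{e_a}|-\frac{\nu(w)}{8d}-3\Theta(w).
\]
The identity $(|s|-|t|)_+=\frac12|t+s|+\frac12|t-s|-|t|$ represents $\varphi_{a,k}$ with $4d+1$ absolute
values. We have $|u|\le9/8$ and $|\ip wu|\le\frac98\nu(w)$. Hence $\varphi_{a,k}$ is a
$(5d,4N)$-function, and
\begin{equation}\label{bar}
\overline\varphi_{a,k}(w)\le4\nu(w)+6dN|\ip wu|\le7dN\,\nu(w).
\end{equation}

The open $\eta$-neighborhood of $\Gamma$ is connected, so it contains a path $\gamma$ with
$\gamma(-1)=g_0$ and $\gamma(1)=g_a$. Extend $\gamma$ to be constant on each side of $[-1,1]$, and put
$G(w)=\gamma(\ip wu)$. If $|\ip wu|\ge1$, then
\[
\ip w{G(w)-c_a}=\tfrac12\sgn(\ip wu)\ip w{e_a}\ge\tfrac12|\ip w{e_a}|-\frac{\nu(w)}{8d},
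\]
and so $\ip w{G(w)}\ge\varphi_{a,k}(w)$. If $|\ip wu|<1$, then $\Theta(w)\ge\nu(w)-dN$. In this case
\eqref{nu} gives
\[
\varphi_{a,k}(w)-3dN\le\ip w{c_a}-2\nu(w)\le\ip w{G(w)} .
\]
Thus the second assertion holds for $\varphi_{a,k}$.

Next we average over uniform $a$ and $k$. Fix $w\ne0$, and let $i$ be an index at which
$\zeta=|\ip w{e_i}|$ is largest. Then $\Theta(w)>0$ only if $\ip wu\in(-\zeta/N,\zeta/N)$. When $k_i$
varies and all other choices are fixed, the values of $\ip wu$ are spaced by $\zeta/(8dM)=2\zeta/N$. So
at most one of the $M$ values lies in that interval. Since $\Theta\le\nu$, we get
$\E\,\Theta(w)\le\nu(w)/M$. Let $c=\frac1d\sum_ac_a\in K$. Using \eqref{bar}, we obtain
\begin{equation}\label{gain}
\E\bigl[\varphi_{a,k}(w)-\tau\overline\varphi_{a,k}(w)\bigr]
\ge\ip wc+\Bigl(\frac1{2d}-\frac1{8d}-\frac3M-7dN\tau\Bigr)\nu(w)=\ip wc+\frac{\nu(w)}{8d}.
\end{equation}

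\emph{Constant maps.} These cancel the term $\ip wc$. Since $0$ and $c$ lie in $K$, we have
$-\delta c\in\delta(K-K)\subset K$. So $-\delta c$ is the mean of a random point $g\in\Gamma$ with
finitely many values. To $g$ we attach the linear function $\varphi_g(w)=\ip wg$, with
$\overline\varphi_g=0$. The second assertion holds for it with $G\equiv g$.

Finally, let $\varphi$ be a uniformly random $\varphi_{a,k}$ with probability $\delta/(1+\delta)$, and
let it be $\varphi_g$ otherwise. The linear terms cancel in the mean. By \eqref{gain} and \eqref{nu},
\[
\E\bigl[\varphi(w)-\tau\overline\varphi(w)\bigr]\ge\frac\delta{1+\delta}\cdot\frac{\nu(w)}{8d}
\ge\frac{\delta\omega}{32d}|w| .\qedhere
\]
\end{proof}

We can now complete the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mu=\mu(\mathcal L)=0$, then $\mathcal L$ is the whole space and there is nothing to prove. So let
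$\mu>0$. By \eqref{hyp}, all $\delta_j$ and $\omega_j$ are positive. Since $\delta_j\omega_j\le1/2$, we
have $\mu\le1/16$ provided $C_0\ge8$. After translating by $-z^0$, we may assume that $z^0=0$ and
$\mathcal L=\ker P$.

Apply Lemma~\ref{lem:local} to each $\Gamma_j$, and call the result $\varphi_j$. By \eqref{V}, the map
$w\mapsto\varphi_j(w_j)$ is a random $(5d,4N\sqrt\mu)$-function on $U$. Theorem~\ref{thm:select} gives
values $\varphi_j^\circ$ such that, for all $w\in U$,
\[
\sum_j\varphi_j^\circ(w_j)\ge\rho\,\|w\|_1,\qquad
\rho=\frac{\min_j\delta_j\omega_j}{32d}-\frac{100\,C_2\,d^{5/2}N}{\tau}\,\mu .
\]
Here $N=O(d^2)$ and $1/\tau=O(d^4)$, so the last term is $O(d^{17/2}\mu)$. By \eqref{hyp}, the first term
is at least $C_0d^9\mu/32$. Hence $\rho>0$ if $C_0$ is a large enough absolute constant.

Fix $0<\eta\le\min_j\omega_j/4$. Let $G_j$ be the map that Lemma~\ref{lem:local} attaches to
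$\varphi_j^\circ$, and consider the continuous vector field
\[
\Phi:U\to U,\qquad\Phi(w)=\sum_jV_jG_j(w_j).
\]
By \eqref{V},
\[
\ip w{\Phi(w)}=\sum_j\ip{w_j}{G_j(w_j)}\ge\rho\|w\|_1-3dNm .
\]
So $\Phi$ points outward on a large sphere in $U$. By Brouwer's theorem it has a zero $w$. The point
$z=(G_j(w_j))_j$ satisfies $Pz=\Phi(w)=0$. Thus $z\in\mathcal L$, and each $z_j$ lies within $\eta$ of
$\Gamma_j$. Letting $\eta\to0$ and passing to a convergent subsequence, we obtain a point of
$\mathcal L\cap(\Gamma_1\times\dots\times\Gamma_m)$.
\end{proof}

\section{Examples}\label{sec:examples}

We give two applications and one further example of sharpness. As before, $C$ is the constant of
Theorem~\ref{thm:gpr}.

\begin{example}
Consider Fourier phase retrieval with a support constraint. Let $\mathbb G$ be a finite abelian group,
and let $\Omega\subset\mathbb G$ be any set with $|\Omega|=\mu|\mathbb G|$, where $0<\mu<1$. The
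characters restricted to $\mathbb G\setminus\Omega$ form an equal-norm tight frame. By
Theorem~\ref{thm:range}, every positive function $b$ on the dual group with
$\min b\ge4C^2\mu^2\max b$ equals $|\widehat x|^2$ for some complex signal $x$ that vanishes on
$\Omega$. No arithmetic assumption on $\Omega$ is needed. For each $\Omega$, the statement becomes false
if $4C^2$ is replaced by $c_0^2/2$.
\end{example}

\begin{example}\label{ex:phases}
Let $H\in\C^{k\times m}$ have rank $k$ and columns $h_j$. Put $\mu=\max_jh_j^*(HH^*)^{-1}h_j$, and suppose
that $2C\mu\le1$. Let $g\in\C^m$ satisfy $\max_j|g_j|\le1-2C\mu$. Then
\[
Hz=Hg\qquad\text{for some $z$ with }|z_1|=\dots=|z_m|=1 .
\]
To see this, choose the $a_j$ so that $\mathcal L=\ker H$, and apply Theorem~\ref{thm:gpr} with
$f_j(\zeta)=|\zeta+g_j|^2$, $b_j=1$ and $x^0=0$. In the language of \cite{ML}, constant-envelope inputs
reproduce exactly every output available under a peak amplitude constraint, after scaling by
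$1-2C\mu$.

The case $g=0$ says that the columns can be balanced to exactly zero by phases. If $H$ is real, then
$\operatorname{Re}(zz^*)$ is a correlation matrix of rank at most two whose kernel contains the row space
of $H$. For small $\mu$, this is a rank-two form of \cite[Theorem 4.2]{SCPW}.

Now let $B$ be any complex matrix whose columns have norm at most $1$. Take $H=[B,I,\dots,I]$ with
$p=\lceil2C\rceil$ identity blocks, so that $\mu\le1/p$. The equation $Hz=0$ gives a unimodular vector
$z'$ with $\|Bz'\|_\infty\le p$. This is the complex Koml\'os bound (cf.\ \cite{GK}).
\end{example}

\begin{example}
The boundary layer in Corollary~\ref{cor:sf} must have thickness of order $\mu$. Let
$\Gamma=\{(t,|t|):|t|\le1\}$, and add an odd number $m$ of copies of $\Gamma$, so that $\mu=1/m$. If
$\sum_jt_j=0$, then $\sum_j|t_j|\le m-1$, because either the positive or the negative $t_j$ number at most
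$(m-1)/2$. So the sum misses the points $(0,s)$ with $m-1<s\le m$. The John ellipse of its convex hull has
center $(0,2m/3)$. Hence the convex hull must be shrunk about this center by a factor of at most
$1-3\mu$ to fit inside the sum.
\end{example}

\section{Appendix}

In this section we prove Lemma~\ref{lem:kl}. The splitting of the density is due to Karingula and Lovett
\cite{KL}, and the enlarged convex set is a form of the lift used in \cite{GFL}.

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
We use induction on $N$, for all values of $\ell$ at once. For $N=0$, the barycenter lies in
$\mathcal C$ because $\mathcal C$ is closed and convex. For $N\ge1$, put $v=v_N$ and define a density with
one more coordinate by
\[
F'(x,0)=\tfrac12\max\{F(x+3v),F(x-3v)\},\qquad F'(x,1)=\tfrac12\min\{F(x+3v),F(x-3v)\}.
\]
Its barycenter is $(x^0,s^0)$, where
\[
s^0=\tfrac12\bigl(1-\tfrac12\Delta_{6v}F\bigr)\ge\tfrac13 .
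\]
By \eqref{sort}, $\Delta_{(v_i,0)}F'\le\Delta_{v_i}F\le1/9$ for $i<N$.

Let $\mathcal C'$ be the set of all $(x,s)$ for which there are $t_1,t_2\in[-3,3]$ with
\[
t_2-t_1\ge6s,\qquad x+t_1v\in\mathcal C,\qquad x+t_2v\in\mathcal C .
\]
This set is closed and convex. The density $F'$ lives on it: take $t_1=t_2\in\{-3,3\}$ when $s=0$, and
take $t_1=-3$, $t_2=3$ when $s=1$.

By the induction hypothesis, there are signs such that $x=x^0+\sum_{i<N}\sigma_iv_i$ satisfies
$(x,s^0)\in\mathcal C'$. Hence $x+tv\in\mathcal C$ for all $t$ in a closed subinterval of $[-3,3]$ of
length at least $2$. Every such interval contains $1$ or $-1$, and we take this value as $\sigma_N$.
\end{proof}

\end{document}
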